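# In-Context Word Analogies from One Projection: A Short Proof and a Corrected Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous bag of words (CBOW) model has neither attention nor positional information, yet it can complete word analogies in context. The main theorem of Wibisono and Wang (2024) makes this precise for the squared loss by giving a necessary and sufficient condition on the prompt length. Its proof inverts a block matrix symbolically. We give a short proof that inverts no matrix and computes no co-occurrence probabilities. It rests on one identity, checked in three cases, and one cancellation. The proof also shows that the published condition is false as printed: a sign error leaves an extra term in its denominator. We prove the corrected equivalence for the full range of parameters, and we give a counterexample to the printed one. The same projection viewpoint yields their task selection theorem with an exact margin.

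## 1 Introduction

In-context learning (ICL) is the ability of a trained language model to carry out a task that is specified only by examples in its prompt [1]. Given *France Paris, Peru Lima, Kenya*, for instance, the model should answer *Nairobi*. Wibisono and Wang [8] showed that such behavior can come from co-occurrence alone. They train CBOW [4] on sentences that each contain one related pair among unrelated words, and they ask which analogy prompts the trained model completes correctly.

Their answer, Theorem 1 of [8], is a threshold on the prompt length. The proof solves the normal equations by inverting a $3\times3$ block matrix with six distinct entries. It then lists fourteen word similarities, forms seven candidate scores, and checks four inequalities. It is natural to ask whether the threshold can be seen without this computation.

**This work.** We view each output of the model as the orthogonal projection of the indicator that a given word is masked. For a word in a related pair, this indicator is a linear function of the context plus a single remainder term. The projection of the remainder is immediate, because $m$ copies of $-1$ cancel one copy of $m$. For the unrelated words, the sum of the indicators is already linear in the context. These two observations give every score on an analogy prompt.

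The resulting threshold differs from the one in [8], whose denominator contains an additional term $-2(S-2)^4$. *With that term the statement is false, so we prove it with the term removed.* The model, the prompts and the "if and only if" are unchanged, and no hypothesis is added.

**Summary of contributions.** We (1) give a short, self-contained proof of the *exact threshold* for single-relationship analogies, (2) give a *counterexample* to the printed threshold and locate the sign error behind it, and (3) compute the *exact margin* in the task selection theorem of [8].

**Related work.** The model, the training distributions and the qualitative conclusions are due to [8], which contains the only earlier argument we know for this theorem. Closed forms for linear reconstruction under the squared loss also appear in work on denoisers [9], recommender systems [6] and masked language models [3]. The projection principle we use is standard. *Our contribution is the identity that evaluates the projection directly.* Appendix A gives further details.

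## 2 The analogy threshold of CBOW follows from a single projection

We work in the setting of [8]. Each word $w$ in a finite vocabulary $V$ has a center embedding $u_w$ and a context embedding $v_w$. Training sentences consist of $S$ distinct words. A context with word counts $x\in\mathbb R^V$ gives $w$ the score
$$s_w(x)=\sum_{z\in V}A_{wz}x_z,\qquad A_{wz}=\frac{u_w^\top v_z}{S-1}.$$
We take the embedding dimension to be at least $|V|$, so that $A$ ranges over all real $V\times V$ matrices.

**Training and prediction.** Draw a sentence and mask one of its words uniformly at random. Let $Y_w$ indicate that $w$ is the masked word, and let $X_w$ indicate that $w$ is one of the other $S-1$ words. The *trained model* is the matrix $A$ minimizing
$$\mathbb E\,\|Y-AX\|_2^2. \tag{1}$$
This is the infinite-data objective analyzed in [8, Appendix B]. The model *predicts* $w$ on a prompt if $w$ has a strictly larger score than every other word. Normalizing by the prompt length instead of $S-1$ rescales all scores by the same positive factor and changes no prediction.

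**Roadmap of Section 2.** Section 2.1 states the main theorem and compares it with the published version. Section 2.2 treats task selection between two relationships.

### 2.1 Single-relationship word analogy tasks

The vocabulary consists of the *pair words* $c_{1:K},d_{1:K}$ and the *fillers* $r_{1:L}$. We call $c_i$ and $d_i$ *partners*, and we write $w'$ for the partner of $w$. The proof of the following theorem is in Appendix B.

**Theorem 1 (Exact threshold for single-relationship analogies).** *Let $S\ge3$, $K\ge1$ and $L\ge S-2$. Suppose a training sentence consists of a uniformly random pair $(c_i,d_i)$ and an independent, uniformly random set of $S-2$ fillers. For distinct indices $i_1,\dots,i_{\ell+1}$, the trained model predicts $d_{i_{\ell+1}}$ on the prompt $c_{i_1}d_{i_1}\cdots c_{i_\ell}d_{i_\ell}c_{i_{\ell+1}}$ if and only if*
$$2\ell+1<\frac{KL(S-1)^3}{(K+L)(S-2)^2(S-1)+K(S-2)(S-1)^2}. \tag{2}$$

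The hypotheses include the range $K,L\ge S\ge3$ considered in [8]. The proof explains the threshold as follows. A pair word is rewarded when its partner is in the prompt and penalized when it is in the prompt itself. Only the correct answer collects the reward without the penalty, so it beats every other pair word. Its score decreases linearly with the prompt length, while the score of each filler increases linearly. The right side of (2) is where the two lines cross.

**Comparison with the published statement.** Theorem 1 of [8] subtracts $2(S-2)^4$ from the denominator of (2). Take $S=8$, $K=10$, $L=20$ and $\ell=3$, the parameters of the experiments in Section 2.1 of that paper. The printed condition reads $7<68600/7908\approx8.67$ and so asserts a correct prediction under the squared loss. By formulas (4) and (6) below, however,
$$s_{d_{i_4}}=\frac{17}{65}<\frac3{10}=s_r\qquad\text{for every filler } r.$$
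The correct threshold here is $68600/10500\approx6.53$. Appendix C traces the discrepancy to one sign.

### 2.2 Task selection between two connected relationships

Now add words $e_{1:K}$, so that each $c_i$ is related to both $d_i$ and $e_i$. The examples in the prompt must then tell the model which relationship to use. The next result is a quantitative form of Theorem 2 of [8]. It is proved in Appendix D and is not needed for Theorem 1.

**Theorem 2 (Exact margin for task selection).** *Let $S\ge5$, $K\ge2$ and $L\ge S-4$. To form a training sentence, choose independently and uniformly two distinct indices $i,j$, one of the two lists $c_id_ic_jd_j$ and $c_ie_ic_je_j$, and a set of $S-4$ fillers. On the prompt $c_{i_1}d_{i_1}\cdots c_{i_\ell}d_{i_\ell}c_q$ with distinct $i_1,\dots,i_\ell,q$, the trained model satisfies*
$$s_{d_q}-s_{e_q}=\frac{\ell\,(S-1)}{(2S-3)\big((S-1)(K-2)+1\big)}.$$
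*The same holds with the roles of $d$ and $e$ exchanged.*

Thus one example suffices for the model to prefer the demonstrated relationship, and each further example adds the same amount to the margin.

## 3 Discussion

The analogy threshold comes from two features of the training data. A pair word always appears with its partner, and the choice of pair is independent of the fillers. Used directly, these facts make the inverse of the co-occurrence matrix unnecessary. The correction changes the threshold at finite $L$, but it preserves the conclusion of [8] that co-occurrence alone supports analogy completion on sufficiently short prompts.

## 4 Limitations and future work

Like the theorems they revisit, our results concern the population minimizer of the squared loss with a large embedding dimension. They do not cover the cross-entropy loss, finite corpora or low-dimensional embeddings. We also do not revisit the results of [8] on positional information and autoregressive models. It would be interesting to find a comparable identity for corrupted corpora, in which a word may appear without its partner.

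---

# Supplementary Material

## A Related work

Wibisono and Wang [8] reduce squared-loss CBOW to a regression over an unconstrained matrix, and they observe that fillers are what defeats the model on long prompts. Both ideas are theirs. Their earlier paper [5] studies linear analogies among CBOW and attention embeddings, and Korchinski et al. [7] derive linear analogies from a model of co-occurrence. Those two papers concern the geometry of embeddings. *Here the object of study is the prediction on a prompt.*

Xu et al. [9] and Steck [6] express optimal linear reconstruction maps through inverses of second-moment matrices. Li et al. [3] determine block-structured optima for masked prediction with uniform attention, squared loss and topic-model data. The centering in Step 2 below is in the spirit of partialling out in regression [2]. *Our proofs use none of these results, only the orthogonality characterization of least squares.*

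## B Proof of Theorem 1

Give real random variables the inner product $\mathbb E[fg]$. Let $P$ be the orthogonal projection onto the span $H$ of the variables $X_z$, $z\in V$.

**Lemma 3.** *Suppose $S\ge2$ and every word occurs with positive probability. Then (1) has a unique minimizer, and its row $w$ is the unique coefficient vector with $PY_w=\sum_zA_{wz}X_z$.*

*Proof.* The loss is $\sum_w\mathbb E\,(Y_w-\sum_zA_{wz}X_z)^2$, so each row is a separate projection problem. It remains to check that the $X_z$ are linearly independent. Suppose $\sum_za_zX_z=0$. Fix a sentence of positive probability, and let $\sigma$ be the sum of $a$ over its words. Masking its word $z$ gives $a_z=\sigma$. Summing over its words gives $\sigma=S\sigma$, so $\sigma=0$ and $a$ vanishes on the sentence. Every word lies in such a sentence. ∎

Consequently, once $PY_w$ is written as a linear combination of the $X_z$, substituting any prompt $x$ for $X$ gives $s_w(x)$.

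*Proof of Theorem 1.* Put $m=S-2$. Let $x$ be the count vector of the prompt, which has $n=2\ell+1$ pair words and no fillers.

Let $T$ and $R$ count the unmasked pair words and the unmasked fillers of a training sentence. Both lie in $H$. We have $(T,R)=(1,m)$ if a pair word is masked, and $(T,R)=(2,m-1)$ if a filler is masked. Hence $H$ contains
$$F=\frac{mT-R}{m+1}=\begin{cases}0&\text{pair word masked,}\\ 1&\text{filler masked,}\end{cases}\qquad
G=\frac{(2m+1)R-m^2T}{m+1}=\begin{cases}m&\text{pair word masked,}\\ -1&\text{filler masked.}\end{cases} \tag{3}$$
Substituting the prompt in these linear expressions means setting $T=n$ and $R=0$.

**Step 1: Fillers.** Since $\sum_rY_r=F\in H$, the filler scores on the prompt add up to $mn/(m+1)$. Permuting the fillers preserves the loss and the prompt, so these scores are equal by uniqueness of the minimizer. Thus
$$s_r(x)=\frac{mn}{(m+1)L}. \tag{4}$$

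**Step 2: Pair words.** Fix a pair word $w$, and let $I$ indicate that the sentence contains $w$ before masking. Then
$$(2m+1)\,Y_w=(m+1)X_{w'}-mX_w+IG. \tag{5}$$
Indeed, every term vanishes if $I=0$. If $I=1$, the three possibilities are as follows.

| Masked word | Left side | Right side |
|---|---|---|
| $w$ | $2m+1$ | $(m+1)-0+m$ |
| $w'$ | $0$ | $0-m+m$ |
| a filler | $0$ | $(m+1)-m-1$ |

We claim that $(I-1/K)\,G$ is orthogonal to every $X_z$.

- If $z$ is a filler, then $I$ has mean $1/K$ and is independent of $(G,X_z)$.
- If $z$ is a pair word, condition on the sentence, which fixes $I$. If the sentence omits $z$, then $X_z=0$. Otherwise $X_z=1$ exactly when we mask $z'$, where $G=m$, or one of the $m$ fillers, where $G=-1$. These equally likely contributions cancel.

Since $G\in H$, the claim gives $P(IG)=G/K$. Applying $P$ to (5) and substituting the prompt, we obtain
$$(2m+1)\,s_w(x)=(m+1)x_{w'}-mx_w-\frac{m^2n}{(m+1)K}. \tag{6}$$

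**Step 3: Comparison.** All counts in the prompt are $0$ or $1$, and $d_{i_{\ell+1}}$ is the only pair word with $x_{w'}=1$ and $x_w=0$. By (6), it scores strictly higher than every other pair word. By (4) and (6), it scores strictly higher than the fillers if and only if
$$(m+1)-\frac{m^2n}{(m+1)K}>\frac{(2m+1)mn}{(m+1)L},
\qquad\text{that is,}\qquad
n<\frac{KL(m+1)^2}{(K+L)m^2+Km(m+1)}.$$
Multiplying the numerator and denominator by $m+1=S-1$ gives (2). ∎

## C Comparison with the published threshold

This appendix explains the discrepancy and is not used in our proofs. We write $m=S-2$ and otherwise use the notation of [8, Appendix B].

For the distribution in Theorem 1, the general formulas given there for the entries of the inverse matrix reduce to
$$q_1=\frac{m^4}{\Delta KL(2m+1)},\qquad q_3=q_1+\frac{c}{c^2-e^2},$$
where $c=m/K$, $e=(m+1)/K$ and $\Delta=m(m+1)^2/(KL)$. Therefore
$$q_3=\frac{-Km^2(m+1)^2+m^4}{\Delta KL(2m+1)}.$$
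The value substituted in [8] has $-m^4$ in place of $+m^4$. In their last inequality, $q_3$ enters only through the filler score, and this difference produces exactly the extra term $-2(S-2)^4$. With the sign repaired, their computation agrees with (2).

For $K,L\ge S$ the printed denominator is positive and smaller than the correct one. The printed condition is therefore necessary for a correct prediction, but it is not sufficient, as Section 2.1 shows. The two thresholds have the same limit $K(S-1)^2/(S-2)^2$ as $L\to\infty$.

For $(S,K,L)=(8,10,20)$, the two conditions disagree only at $\ell=3$. The squared-loss experiments in [8, Appendix C] report only even values of $\ell$.

## D Proof of Theorem 2

*Proof.* Let $Z=Y_{d_q}-Y_{e_q}$ and $D_j=X_{d_j}-X_{e_j}$. By Lemma 3, the margin is obtained by substituting the prompt in $PZ$.

Exchanging every $d_j$ with $e_j$ preserves the training distribution. It negates $Z$ and each $D_j$, and it fixes each of $X_{c_j}$, $X_r$ and $X_{d_j}+X_{e_j}$. The negated variables are therefore orthogonal to the fixed ones, so $PZ$ is the projection of $Z$ onto the span of the $D_j$.

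Let $\theta=2/(SK(K-1))$, the probability of drawing two specified indices and masking one specified slot of the $S$ available. Counting outcomes gives, for $i\ne j$ and $k\ne q$,
$$\mathbb E[D_j^2]=(K-1)(S-1)\theta,\qquad \mathbb E[D_iD_j]=(S-2)\theta,\qquad \mathbb E[ZD_q]=0,\qquad \mathbb E[ZD_k]=\theta.$$
Put
$$W=(S-1)\sum_jD_j-(2S-3)D_q,\qquad \kappa=(S-1)(K-2)+1.$$
The inner product of $\sum_jD_j$ with any $D_i$ is $(K-1)(2S-3)\theta$. It follows that $\mathbb E[WD_q]=0$ and that $\mathbb E[WD_k]=(2S-3)\kappa\theta$ for $k\ne q$. Hence
$$PZ=\frac{W}{(2S-3)\kappa}.$$
On the prompt, $\sum_jD_j=\ell$ and $D_q=0$, which gives the stated margin. The assertion with $d$ and $e$ exchanged follows by symmetry. ∎
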